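# Cyclic Coordinate Descent with Occasional Shuffling Avoids the Strict Saddles of Every $l_q$ Regularization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Peng, Lin and Xu proved that cyclic coordinate descent (CCD) for $l_q$ ($0<q<1$) regularized least squares converges to a stationary point for stepsizes below $1/L_{\max}$. We show that this point can be a strict saddle, even for an open set of initial points and an interval of stepsizes. We then prove that shuffling the coordinate order removes the defect, even when the fraction of shuffled sweeps tends to zero. For every matrix, every observation, and all but countably many stepsizes in the same range, the algorithm started at zero converges almost surely to a second-order stationary point. For every matrix and almost every observation, this limit is a strict local minimizer and the rate is linear. The stepsize is constant, the initial point is deterministic, and no noise is added.

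## I. Introduction

A standard way to estimate a sparse vector from measurements $y\approx Ax$, where $A\in\mathbf R^{m\times N}$ is nonzero, is to solve

$$\min_{x\in\mathbf R^N}\Big\{T(x)=\tfrac12\|Ax-y\|^2+\lambda\sum_{i=1}^N|x_i|^q\Big\},\qquad \lambda>0,\quad 0<q<1. \tag{1}$$

The objective is neither convex nor locally Lipschitz, and its stationary points include saddles. Earlier results on the limits of algorithms for such problems fall into three groups.

The first group gives convergence to a stationary point. Marjanovic and Solo [3] studied cyclic descent for (1). Zeng, Peng, Lin and Xu [1] introduced a stepsize $\mu$. Their main theorem states that the whole CCD sequence converges to a stationary point if $0<\mu<1/L_{\max}$, where $L_{\max}=\max_i\|A_i\|^2$. Whole-sequence convergence is now also known for shuffled sweeps [6] and for random orders without sweeps [7].

The second group assumes more about the limit. In [1, Theorem 6] and [2, Theorem 3.11], the limit is a local minimizer under conditions that make the Hessian on its support positive definite. Hu, Li, Meng and Yang [8] showed that positive definiteness is also necessary, and derived linear rates at local minimizers. These conditions concern the unknown limit.

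The third group proves that saddles are avoided. Some results hold for almost every initial point. They cover smooth coordinate descent [9], [12] and damped reweighted algorithms for (1) [10]. Others keep injecting randomness, through random stepsizes for smooth objectives [11] or through perturbations of a soft-thresholding method [13]. Random initialization cannot suffice for CCD, because thresholding can erase the initial randomness (Section IV).

In this paper we strengthen the conclusion of the main theorem of [1] by varying only the order within some sweeps. Our main result, Theorem 2, replaces "stationary" by "second-order stationary" almost surely. It holds for **all** $A,y,\lambda,q$, from the usual initial point $0$, and for all but countably many $\mu\in(0,1/L_{\max})$. Saddles with a singular Hessian are covered. For rational data and parameters, one explicit stepsize always works (Corollary 1). For almost every $y$, the additional conditions of [1] and [2] for a local minimizer can then be dropped (Theorem 3). Theorem 2 is false for the fixed cyclic order.

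The proof has two new ingredients. First, from any point near a strict saddle, a bounded number of suitable sweeps makes escape certain, unless some partial derivatives vanish exactly. Second, a complex maximum principle shows that such exact vanishing occurs for only countably many stepsizes. We also use the known fact that coordinate steps decrease the quadratic form of the Hessian, as in [9], [11], and a Sard argument like the one in [10].

Section II describes the algorithm, Section III contains the analysis, Section IV gives two examples, and Section V concludes.

**Notations:** $A_i$ is the $i$-th column of $A$, and $L_i=\|A_i\|^2$. A set used as a subscript selects entries or columns. The vectors $e_i$ form the standard basis, $\mathrm{Id}$ is the identity matrix, and $\|\cdot\|$ is the Euclidean or spectral norm. The support of $x$ is $\mathrm{Supp}(x)$.

## II. A Shuffled Cyclic Coordinate Descent Algorithm

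### A. $l_q$ Regularization Problem

Put $\phi(v)=\lambda|v|^q$ and, for $v\ne0$, $w(v)=-\phi''(v)=\lambda q(1-q)|v|^{q-2}$. Define

$$\mathrm{prox}(z)=\arg\min_v\{\tfrac12(v-z)^2+\mu\phi(v)\},\qquad \eta_\mu=(2\lambda\mu(1-q))^{\frac1{2-q}},\qquad \tau_\mu=\tfrac{2-q}{2-2q}\,\eta_\mu .$$

By [4], the minimizer is $0$ if $|z|<\tau_\mu$, and it is unique and nonzero if $|z|>\tau_\mu$. If $|z|=\tau_\mu$, the minimizers are $0$ and $\mathrm{sgn}(z)\eta_\mu$. A nonzero minimizer $v$ satisfies

$$v+\mu\phi'(v)=z,\qquad |v|\ge\eta_\mu,\qquad\text{and hence}\qquad \mu w(v)\le q/2. \tag{2}$$

For $x$ with support $I$, the partial derivatives and the Hessian of $T$ on the support are

$$g_i(x)=A_i^T(Ax-y)+\phi'(x_i)\quad(i\in I),\qquad H(x)=A_I^TA_I-\mathrm{diag}(w(x_i))_{i\in I}.$$

As in [1], $x$ is **stationary** if $x_i\in\mathrm{prox}(x_i-\mu A_i^T(Ax-y))$ for all $i$. Such a point satisfies

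$$g_i(x)=0,\ \ |x_i|\ge\eta_\mu\quad(i\in I),\qquad |A_i^T(Ax-y)|\le\tau_\mu/\mu\quad(1\le i\le N). \tag{3}$$

A stationary point is a **strict saddle** if $H(x)$ has a negative eigenvalue. Otherwise it is **second-order stationary**.

### B. The Algorithm

Choose $x^0\in\mathbf R^N$ and $\mu>0$. For $k=0,1,\dots$, perform the following sweep.

> **Step 1.** Choose a permutation $\pi_k$ of $\{1,\dots,N\}$ and set $x=x^k$.
>
> **Step 2.** For $i=\pi_k(1),\dots,\pi_k(N)$, replace $x_i$ by $\mathrm{prox}(x_i-\mu A_i^T(Ax-y))$. In a tie, take the nonzero value exactly when the old $x_i$ is nonzero.
>
> **Step 3.** Set $x^{k+1}=x$.

If every $\pi_k$ is the identity, this is the algorithm of [1], with the superscript counting sweeps. For random permutations we use the following condition.

**Condition (S).** There is a nonincreasing positive sequence $\epsilon_k$, with $\sum_k\epsilon_k^{\ell}=\infty$ for every positive integer $\ell$, such that for all $k$ and all permutations $\pi$,

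$$\Pr(\pi_k=\pi\mid\pi_0,\dots,\pi_{k-1})\ge\epsilon_k .$$

**Remark 1.** Independent uniform permutations satisfy (S). So does the rule that, independently for each $k$, shuffles uniformly with probability $1/\log(k+3)$ and otherwise uses the order $1,\dots,N$. Under this rule the fraction of shuffled sweeps tends to zero almost surely.

## III. Convergence Analysis

Throughout this section, $0<\mu<1/L_{\max}$.

### A. Some Basic Properties

The next two properties are known [1], [6]. We include their short proofs.

**Property 1.** *For any permutations and every $k$,*

$$T(x^k)-T(x^{k+1})\ge\tfrac12(\mu^{-1}-L_{\max})\|x^{k+1}-x^k\|^2. \tag{4}$$

*Proof.* Suppose an update changes $x_i$ by $d$. Comparing the old and new values in the proximal problem gives

$$\phi(x_i+d)-\phi(x_i)+dA_i^T(Ax-y)\le-d^2/(2\mu).$$

So $T$ decreases by at least $\frac12(\mu^{-1}-L_i)d^2$. Sum over the sweep. ∎

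**Property 2.** *For any permutations, $x^k$ converges to a stationary point $x^*$, and $\mathrm{sgn}(x^k)=\mathrm{sgn}(x^*)$ for all large $k$.*

*Proof.* By (4) and coercivity, the sequence is bounded and $x^{k+1}-x^k\to0$. After the first sweep, every nonzero entry has modulus at least $\eta_\mu$. Hence the signs are eventually constant, with support $I$, and every cluster point has these signs.

For large $k$, (2) shows that $g_i=(\mu^{-1}-L_i)(x_i^k-x_i^{k+1})$ immediately after the update of $i\in I$. The rest of the sweep changes $g_i$ linearly in the other increments. Thus

$$\|g_I(x^{k+1})\|\le C\|x^{k+1}-x^k\|. \tag{5}$$

By [5, Theorem 2.9], a sequence satisfying (4) and (5) for a continuous function converges if the function has the Kurdyka–Łojasiewicz property at a cluster point. The restriction of $T$ to $\mathbf R^I$ is analytic near each cluster point, so it has this property. The limit is stationary because the set-valued map $\mathrm{prox}$ has a closed graph. ∎

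Two questions remain. Can the iterates approach a strict saddle gradually? Can they reach one exactly, perhaps in only some coordinates? We treat these in turn.

### B. Escape from a Strict Saddle

We first study the linearized action of a sweep on the gradient. Let $M$ be a real symmetric $K\times K$ matrix such that

- $M_{ii}<1$ for all $i$;
- the graph whose edges are the pairs $i\ne j$ with $M_{ij}\neq0$ is connected;
- $M$ has a negative eigenvalue.

Define

$$R_i=\mathrm{Id}-Me_ie_i^T,\qquad R_\pi=R_{\pi(K)}\cdots R_{\pi(1)}.$$

These matrices are invertible, since $\det R_i=1-M_{ii}>0$. When $R_\pi$ is applied to $\gamma$ factor by factor, let $\delta_i$ be the $i$-th entry of the current vector just before $R_i$ acts. Then

$$R_\pi\gamma=\gamma-M\delta,\qquad \gamma=(\mathrm{Id}+M^\pi)\delta, \tag{6}$$

where $M^\pi_{ij}=M_{ij}$ if $j$ precedes $i$ in $\pi$, and $M^\pi_{ij}=0$ otherwise.

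**Lemma 1.** *Let $\Gamma\ne\{0\}$ be a subspace of $\mathbf R^K$ invariant under every $R_\pi$. Then there is a vector $d$ with $Md\in\Gamma$ and $d^TMd<0$.*

*Proof.* Let $V=\{d:Md\in\Gamma\}$. By finite dimensionality, $\Gamma$ is also invariant under every $R_\pi^{-1}$.

*Step 1: exchanging two updates.* Fix an edge $\{i,j\}$ and put

$$t=M_{ij},\quad a=1-M_{ii},\quad b=1-M_{jj},\quad \Omega=t(e_je_i^T-e_ie_j^T),\quad X=R_i^TR_j^T .$$

Direct multiplication gives $R_jR_i-R_iR_j=M\Omega$, $\ R_iR_jM=MX$ and $R_jR_i=X^T$.

Compare two sweeps that differ only by exchanging $i$ and $j$ in the first two positions, and then two that differ in this way in the last two positions. It follows that $\Gamma$ is invariant under

$$(R_iR_j)^{-1}R_jR_i=\mathrm{Id}+MX^{-1}\Omega,\qquad R_iR_j(R_jR_i)^{-1}=\mathrm{Id}-M\Omega X^{-T}. \tag{7}$$

The plane spanned by $e_i,e_j$ is invariant under $X$, because

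$$Xe_i=(a+t^2)e_i-te_j,\qquad Xe_j=b(e_j-te_i).$$

On this plane $X$ has determinant $ab>0$ and trace $a+b+t^2>0$. In particular $X\Omega X^T=ab\,\Omega$, that is, $\Omega X^{-T}=X\Omega/(ab)$.

By (7), both $X^{-1}\Omega\gamma$ and $X\Omega\gamma$ therefore lie in $V$ for $\gamma\in\Gamma$. The Cayley–Hamilton theorem on the plane gives

$$(a+b+t^2)\,\Omega\gamma=X\Omega\gamma+ab\,X^{-1}\Omega\gamma .$$

Consequently, for every edge and every $\gamma\in\Gamma$,

$$\gamma_ie_j-\gamma_je_i\in V,\qquad X(\gamma_ie_j-\gamma_je_i)\in V. \tag{8}$$

*Step 2: some vector of $\Gamma$ has no zero entry.* Otherwise $\Gamma$ lies in a finite union of coordinate hyperplanes, and hence in one of them. By connectivity, there is then an edge $\{i,j\}$ such that coordinate $j$ vanishes on $\Gamma$ and coordinate $i$ does not. By (8), $e_j$ and $Xe_j$ belong to $V$, so $e_i\in V$. But then $Me_i\in\Gamma$ has $j$-th entry $t\neq0$, a contradiction.

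*Step 3.* Take $\gamma\in\Gamma$ with no zero entry. A vector $p$ orthogonal to $\gamma_ie_j-\gamma_je_i$ for every edge has $p_i/\gamma_i$ constant, by connectivity. Thus (8) gives $\gamma^\perp\subseteq V$.

Fix any $\pi$ and take $\delta$ from (6). Then $0\ne\delta\in V$, and

$$\delta^T\gamma=\sum_i\big(1-\tfrac12M_{ii}\big)\delta_i^2+\tfrac12\delta^TM\delta .$$

If $\delta^TM\delta<0$, take $d=\delta$. Otherwise $\delta^T\gamma>0$, so $V=\mathbf R^K$. In that case take an eigenvector of $M$ with a negative eigenvalue. ∎

A *word* is a finite list $\mathbf p=(\pi^1,\dots,\pi^\ell)$ of permutations. We write $R_{\mathbf p}=R_{\pi^\ell}\cdots R_{\pi^1}$. The next lemma gives a cone that can be entered from every nonzero vector and can never be left.

**Lemma 2.** *There are a quadratic form $\Psi$, constants $c,\kappa>0$ and an integer $\ell\ge1$ such that:*

*(a) if $\Psi(\gamma)\le0$, then $\Psi(R_\pi\gamma)\le\Psi(\gamma)-c\|\gamma\|^2$ for every $\pi$;*

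*(b) for every $\gamma$, some word $\mathbf p$ of length $\ell$ satisfies $\Psi(R_{\mathbf p}\gamma)\le-\kappa\|\gamma\|^2$.*

*Proof.* Let $M^+$ be the pseudoinverse of $M$, and let $P=\mathrm{Id}-MM^+$ be the orthogonal projector onto $\ker M$. Set

$$c=\tfrac14\min_\pi\|\mathrm{Id}+M^\pi\|^{-2},\qquad \Psi(\gamma)=\gamma^TM^+\gamma+\frac{2\|M^+\|}{c}\|P\gamma\|^2 .$$

Since $PR_i=P$,

$$\Psi(R_i\gamma)-\Psi(\gamma)=-(2-M_{ii})\gamma_i^2+2\gamma_i(P\gamma)_i\le-\tfrac12\gamma_i^2+2(P\gamma)_i^2 .$$

Summing over a sweep and using (6), we obtain

$$\Psi(R_\pi\gamma)\le\Psi(\gamma)-2c\|\gamma\|^2+2\|P\gamma\|^2. \tag{9}$$

If $\Psi(\gamma)\le0$, then $2\|P\gamma\|^2\le c\|\gamma\|^2$. This proves (a).

Let $R$ be the matrix of one fixed sweep. Choose $C$ with $|\Psi(\gamma)|\le C\|\gamma\|^2$. If $\Psi(\gamma)<0$, then (a) gives $\Psi(R^n\gamma)\le(1+c/C)^n\Psi(\gamma)$. Hence $\|R^n\gamma\|$ grows exponentially.

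Now suppose that $\gamma\neq0$ and that $\Psi\ge0$ on the set $\mathcal O$ of all vectors $R_{\mathbf p}\gamma$, including $\gamma$ itself. For $\gamma'\in\mathcal O$, (9) gives

$$2c\sum_{k=0}^n\|R^k\gamma'\|^2\le\Psi(\gamma')+2(n+1)\|P\gamma'\|^2 .$$

So $\|R^n\gamma'\|=O(\sqrt n)$. By linearity this holds for every $\gamma'\in\Gamma=\mathrm{span}\,\mathcal O$. However, $\Gamma$ is invariant under all sweeps. Lemma 1 provides $Md\in\Gamma$ with $\Psi(Md)=d^TMd<0$, and this vector grows exponentially, a contradiction.

The open sets $\{\gamma:\Psi(R_{\mathbf p}\gamma)<0\}$ therefore cover the unit sphere. Select a finite subcover. By (a), its words can be extended to a common length $\ell$. The minimum of $\Psi(R_{\mathbf p}\gamma)$ over words of length $\ell$ is then continuous and negative on the sphere, which proves (b). ∎

We return to the algorithm.

**Lemma 3.** *Let $\bar x$ be a strict saddle. There are a nonempty set $J\subseteq\mathrm{Supp}(\bar x)$, an integer $\ell\ge1$, a set*

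$$U=\{x:\mathrm{sgn}(x)=\mathrm{sgn}(\bar x),\ \|x-\bar x\|_\infty<\rho\},\qquad\rho>0,$$

*and words $\mathbf p(x)$ of length $\ell$, for $x\in U$, with the following property. If a run satisfies $x^k\in U$ for all $k\ge k_0$, and $(\pi_{k_0},\dots,\pi_{k_0+\ell-1})=\mathbf p(x^{k_0})$, then $g_J(x^{k_0})=0$.*

*Proof.* Join distinct $i,j\in\mathrm{Supp}(\bar x)$ when $A_i^TA_j\ne0$. The matrix $H(\bar x)$ is block diagonal with respect to the components of this graph. Let $J$ be a component whose block $H_J$ has a negative eigenvalue. Define

$$\nu_i=\frac{\mu}{1-\mu w(\bar x_i)}>0,\qquad S=\mathrm{diag}(\sqrt{\nu_i})_{i\in J},\qquad M=SH_JS .$$

Since $\mu L_i<1$,

$$M_{ii}=\frac{\mu L_i-\mu w(\bar x_i)}{1-\mu w(\bar x_i)}<1 .$$

Thus Lemma 2 applies to $M$. Put $\gamma(x)=Sg_J(x)$. Let $\mathbf p(x)$ be a word given by Lemma 2(b) for $\gamma(x)$, with each ordering of $J$ extended to an ordering of $\{1,\dots,N\}$.

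Consider a sweep with $x^k,x^{k+1}\in U$. Its intermediate points also lie in $U$. Updates outside $J$ leave $g_J$ unchanged, since the coordinate either stays zero or has a column orthogonal to those of $A_J$.

Suppose the update of $i\in J$ takes $x$ to $x'=x+de_i$. By the mean value theorem, $\phi'(x_i')-\phi'(x_i)=-\tilde wd$, where $\tilde w=w(s)$ for some $s$ between $x_i$ and $x'_i$. Equation (2) then yields the exact identities

$$(1-\mu\tilde w)\,d=-\mu g_i(x),\qquad g_J(x')=g_J(x)+d\,(A_J^TA_i-\tilde we_i).$$

As $\rho\to0$, $\tilde w\to w(\bar x_i)$ uniformly. Hence $\gamma(x')$ equals $\gamma(x)$ multiplied by a matrix that tends uniformly to $R_i$. Writing $\gamma^k=\gamma(x^k)$, we obtain

$$\gamma^{k+1}=(R_{\pi_k}+E_k)\gamma^k,\qquad \|E_k\|\le\varepsilon(\rho),\qquad \varepsilon(\rho)\to0\ \text{ as }\rho\to0 .$$

Here $R_{\pi_k}$ refers to the order induced on $J$.

There are finitely many words of length $\ell$. We can therefore fix $\rho$ so small that, for every run as in the statement,

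$$\Psi(\gamma^{k_0+\ell})\le-\tfrac\kappa2\|\gamma^{k_0}\|^2,\qquad \Psi(\gamma^{k+1})\le\Psi(R_{\pi_k}\gamma^k)+c\|\gamma^k\|^2\quad(k\ge k_0).$$

If $\gamma^{k_0}\ne0$, these inequalities and Lemma 2(a) give $\Psi(\gamma^k)\le\Psi(\gamma^{k_0+\ell})<0$ for all $k\ge k_0+\ell$. But $\gamma^k\to0$ by Property 2 and (3). Hence $\gamma^{k_0}=0$. ∎

**Theorem 1.** *Assume (S), and let $x^0$ be arbitrary. Almost surely, either $x^*$ is second-order stationary, or*

$$g_j(x^k)=0\quad\text{for some }k\ge1\text{ and some }j\in\mathrm{Supp}(x^k). \tag{10}$$

*Proof.* Each set $U$ of Lemma 3 is relatively open among the vectors with its sign pattern. By the Lindelöf property, countably many such sets cover all strict saddles. Fix one of them, and define $\mathbf p(x)$ arbitrarily for $x\notin U$.

Let $B_n$ be the event $(\pi_{n\ell},\dots,\pi_{n\ell+\ell-1})=\mathbf p(x^{n\ell})$. By (S),

$$\sum_{n\ge0}\Pr(B_n\mid\pi_0,\dots,\pi_{n\ell-1})\ge\sum_{n\ge0}\epsilon_{(n+1)\ell}^{\ell}\ge\frac1\ell\sum_{k\ge\ell}\epsilon_k^\ell=\infty .$$

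By Lévy's conditional Borel–Cantelli lemma [15, Theorem 12.15], adapted events whose conditional probabilities have a divergent sum occur infinitely often, almost surely.

If $x^*\in U$, then $x^k\in U$ for all large $k$, by Property 2. Lemma 3, applied at a late occurrence of $B_n$, gives (10). Taking the union of the countably many null events finishes the proof. ∎

### C. Convergence to a Second-Order Stationary Point

It remains to exclude (10). Some restriction on $x^0$ is necessary, since $x^0$ could itself be a strict saddle.

A *truncation* of $x^0$ is a vector obtained by setting some of its entries, possibly none, to zero. Call $x^0$ **admissible** if every truncation $\xi$ satisfies

$$|A_j^T(A\xi-y)|\ne\lambda q|\xi_j|^{q-1}\quad\text{for all }j\in\mathrm{Supp}(\xi). \tag{11}$$

The point $x^0=0$ is admissible for all data. So is almost every $x^0$, because with the other entries fixed, equality in (11) holds for only countably many $\xi_j$.

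We use three standard facts about closed analytic subsets of $\mathbf C^n$ [14]:

- they have countably many connected components, each closed and analytic;
- if the modulus of a holomorphic function has a local maximum on such a set, the function is constant on the set near that point;
- the compact ones are finite.

**Lemma 4.** *Fix $A,y,\lambda,q$ and an admissible $x^0$. Let $\mathcal E$ be the set of stepsizes for which (10) holds for at least one sequence of permutations. Then $\mathcal E$ is countable.*

*Proof.* Fix the indices $i_1,\dots,i_n$ updated during finitely many sweeps, and the signs $\sigma_1,\dots,\sigma_n\in\{0,\pm1\}$ of the values written. Fix also an index $j$ whose last update, numbered $r$, has $\sigma_r\ne0$. There are countably many such choices, so it suffices to treat one.

Let $D=\{l:\sigma_l\ne0\}$. For $\omega\in\mathbf C^D$, put $\xi^0=x^0$. Obtain $\xi^l$ from $\xi^{l-1}$ by replacing entry $i_l$ with $\sigma_le^{\omega_l}$ if $l\in D$, and with $0$ otherwise. Let $Z$ be the closed analytic set of all $(\mu,\omega)\in\mathbf C\times\mathbf C^D$ satisfying

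$$\sigma_l\big(e^{\omega_l}+\mu\lambda q\,e^{(q-1)\omega_l}\big)=\xi^{l-1}_{i_l}-\mu A_{i_l}^T(A\xi^{l-1}-y),\qquad l\in D, \tag{12}$$

$$A_j^T(A\xi^n-y)+\lambda q\,\sigma_re^{(q-1)\omega_r}=0. \tag{13}$$

By (2), a run with these indices and signs that ends with $g_j=0$ gives a point of $Z$. It therefore suffices to show that each connected component $Y$ of $Z$ is a single point.

*Step 1: $\theta:=\inf_Y|\mu|$ is positive.* Suppose that $\mu\to0$ along a sequence in $Y$. We claim that, along a subsequence, every $\xi^l$ converges to a truncation of $x^0$.

Assume this for $\xi^{l-1}$. The case $l\notin D$ is immediate. If $l\in D$, then either $e^{\omega_l}\to0$ along a subsequence, or $|e^{\omega_l}|$ is bounded away from zero. In the second case $\mu e^{(q-1)\omega_l}\to0$, because $|e^{(q-1)\omega_l}|=|e^{\omega_l}|^{q-1}$. Then (12) shows that $\xi^l$ and $\xi^{l-1}$ have the same limit. This proves the claim.

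Let $\xi$ be the limit of $\xi^n$. By (13), $\lambda q|\xi^n_j|^{q-1}=|A_j^T(A\xi^n-y)|$. The right side is bounded, so $\xi_j\neq0$. Passing to the limit contradicts (11).

*Step 2: the maximum principle.* Let $Y'=Y\cap\{|\mu|\le3\theta\}$. By induction on $l$, each $|e^{\omega_l}|$ is bounded on $Y'$. Indeed, the right side of (12) is then bounded, and $|e^{(q-1)\omega_l}|\le1$ whenever $|e^{\omega_l}|\ge1$.

Choose a real $B$ with $\mathrm{Re}\,\omega_l\le B-1$ on $Y'$ for all $l\in D$. In the manner of Phragmén and Lindelöf, consider for a positive integer $s$ the function

$$F(\mu,\omega)=\mu^{-s}\prod_{l\in D}(B-\omega_l)^{-1}.$$

It is holomorphic and nonzero near $Y'$. On $Y'$, each factor of the product has modulus at most one and $\theta\le|\mu|\le3\theta$. Hence $F\to0$ at infinity in $Y'$.

Pick a point of $Y$ with $|\mu|<2\theta$. For large $s$, the value of $|F|$ there exceeds $(3\theta)^{-s}$, which bounds $|F|$ on $Y\cap\{|\mu|=3\theta\}$. So the maximizers of $|F|$ on $Y'$ form a nonempty compact subset of $Y\cap\{|\mu|<3\theta\}$.

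By the maximum principle, this subset is open in $Y$, and so it equals $Y$. Thus $Y$ is compact and connected, hence a point. ∎

We can now state the main result.

**Theorem 2.** *Let $A\neq0$, $y$, $\lambda>0$ and $q\in(0,1)$ be arbitrary. Let $x^0=0$, or let $x^0$ be any other admissible point. There is a countable set $\mathcal E$ such that the following holds for every $\mu\in(0,1/L_{\max})\setminus\mathcal E$ and every rule satisfying (S).*

*Almost surely, $x^k$ converges to a second-order stationary point $x^*$. In particular, the columns of $A$ indexed by $\mathrm{Supp}(x^*)$ are linearly independent, and $x^*$ has at most $\operatorname{rank}A$ nonzero entries.*

*Proof.* Combine Property 2, Theorem 1 and Lemma 4. If $I=\mathrm{Supp}(x^*)$ is nonempty, then $H(x^*)\succeq0$ gives $A_I^TA_I\succeq\mathrm{diag}(w(x_i^*))_{i\in I}\succ0$. ∎

For rational input, the exceptional set can be avoided explicitly.

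**Corollary 1.** *Let $x^0=0$, let $q$ be rational, and let $\lambda$ and the entries of $A$ and $y$ be algebraic. Then the conclusion of Theorem 2 holds for every transcendental $\mu\in(0,1/L_{\max})$. One such stepsize is*

$$\mu=\exp(-1/20)/L_{\max}\approx0.951/L_{\max}.$$

*Proof.* Fix a finite word. The set of stepsizes for which it leads to (10) is defined by a first-order formula with real algebraic coefficients. By the Tarski–Seidenberg theorem, this set is a finite union of algebraic points and open intervals. Lemma 4 rules out the intervals. ∎

### D. Convergence to a Local Minimizer

**Theorem 3.** *For every $A,\lambda,q$ there is a Lebesgue null set $\mathcal N\subset\mathbf R^m$ with the following property. If $y\notin\mathcal N$, then in the setting of Theorem 2, almost surely, $x^*$ is a strict local minimizer of $T$ and $\|x^k-x^*\|\le C\varrho^k$ for some $C<\infty$ and $\varrho<1$ that may depend on the run.*

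*Proof.* The map $\phi'$ is a diffeomorphism of $\mathbf R\setminus\{0\}$ onto itself. Let $\psi$ be its inverse. For nonempty $I$, define the smooth map

$$\Phi_I(r)=r+\sum_{i\in I}\psi(A_i^Tr)A_i$$

on the open set of $r\in\mathbf R^m$ with $A_i^Tr\ne0$ for all $i\in I$. Let $\mathcal N$ be the union of the sets of critical values of these maps. It is null by Sard's theorem.

Let $x$ be stationary with nonempty support $I$. Put $r=y-Ax$ and $W=\mathrm{diag}(w(x_i))_{i\in I}$. By (3), $x_i=\psi(A_i^Tr)$ for $i\in I$. Hence $y=\Phi_I(r)$, and

$$\det D\Phi_I(r)=\det(\mathrm{Id}-A_IW^{-1}A_I^T)=\det(-W^{-1}H(x)).$$

So $H(x)$ is nonsingular when $y\notin\mathcal N$.

By Theorem 2, almost surely either $x^*=0$ or $H(x^*)\succ0$. In both cases the stationary point $x^*$ is a strict local minimizer [8, Theorem 3.2 and Remark 3.1].

If $x^*=0$, the sequence is eventually constant by Property 2. Otherwise put $\Delta_k=T(x^k)-T(x^*)$ and $I=\mathrm{Supp}(x^*)$. Since $H(x^*)\succ0$, the quantities $\Delta_k$, $\|x^k-x^*\|^2$ and $\|g_I(x^k)\|^2$ are comparable for large $k$. Then (4) and (5) give $\Delta_{k+1}\le C'(\Delta_k-\Delta_{k+1})$, which is linear convergence. ∎

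## IV. Two Examples

### A. The Fixed Cyclic Order Can Converge to a Strict Saddle

Fix any $\lambda>0$, $q\in(0,1)$ and $\mu_0\in(0,1/3)$. Take $\beta>4\tau_{\mu_0}/\mu_0$ and

$$A=\begin{pmatrix}1&1&0&0&1\\0&0&1&1&1\\1&-1&1&-1&0\\0&0&0&0&1\end{pmatrix},\qquad y=\begin{pmatrix}0\\0\\0\\\beta\end{pmatrix}.$$

Here $L_{\max}=3$. We claim that the algorithm of [1] converges to a strict saddle for **every** $\mu\in[\mu_0,1/3)$ and **every** $x^0$ with $\|x^0\|_\infty<\tau_{\mu_0}/2$.

The first four entries of $A^T(Ax-y)$ are

$$2x_1+x_3-x_4+x_5,\quad 2x_2-x_3+x_4+x_5,\quad 2x_3+x_1-x_2+x_5,\quad 2x_4-x_1+x_2+x_5 .$$

In the first sweep, the first four proximal inputs have modulus at most $(1+\mu)\|x^0\|_\infty<\tau_\mu$. These coordinates are therefore set to zero.

If a sweep starts at $(s,s,s,s,t)$, its first four updates all have input $s-\mu(2s+t)$ and old value $s$. So the four coordinates are again equal after the sweep, and the limit has the form $x^*=(s,s,s,s,t)$.

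Suppose $s=0$. Then (3) gives $|t|\le\tau_\mu/\mu$ and $|3t-\beta|\le\tau_\mu/\mu$, so $\beta\le4\tau_\mu/\mu$. This is impossible, because $\tau_\mu/\mu$ decreases in $\mu$. Hence $s\neq0$. Since $A_1-A_2-A_3+A_4=0$, the quadratic form of $H(x^*)$ equals $-4w(s)<0$ in the corresponding direction. This proves the claim.

Thus neither a random initial point near zero nor a generic constant stepsize can replace shuffling in Theorem 2.

### B. The Null Set in Theorem 3 Is Needed

Let $m=N=1$, $A=1$ and $\mu<q/2$. Choose $\bar s>0$ with $w(\bar s)=1$, so that $\bar s>\eta_\mu$, and put $y=\bar s+\phi'(\bar s)$.

On $(0,\infty)$, the derivative $T'$ is strictly convex and has minimum value $0$ at $\bar s$. So $\bar s$ is the only positive stationary point, and it is not a local minimizer. The update map is nondecreasing and fixes $\bar s$. By Property 2, every run with $x^0>\bar s$ converges to $\bar s$. Hence "second-order stationary point" in Theorem 2 cannot be replaced by "local minimizer".

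## V. Conclusion

For CCD with occasional shuffling, started at zero, with any stepsize in $(0,1/L_{\max})$ outside a countable set, we have shown that almost surely:

1. the limit is second-order stationary, for every problem of the form (1);
2. the limit is a strict local minimizer and the rate is linear, for every matrix and almost every observation.

The main theorem of [1] gives only stationarity, and its local-minimizer result needs conditions on the unknown limit. Here no such conditions are imposed, and a sweep uses the same $N$ updates as before. Section IV shows that the first conclusion fails for the fixed cyclic order. We leave open whether the fixed order avoids strict saddles for almost every pair $(A,y)$.
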